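# The Coalition Threshold for Distributed Consensus with Rational Agents and I.I.D. Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is known that consensus among $n$ rational agents has no $(n-1)$-strong-equilibrium unless $n$ is odd and the inputs are fair bits. For biased bits and for $r\ge3$ values, smaller coalitions were left open.

We consider exact equilibria with independent, identically distributed inputs whose least likely value has probability $q$. In every topology, a $k$-strong-equilibrium requires $k\le 2\lceil qn\rceil-2$. If $qn$ is large and $q$ is bounded away from $1/2$, it requires $k\le 2qn-\Omega((qn)^{1/3})$. Conversely, once $qn$ exceeds an absolute constant, every $k\le 2qn-7(qn)^{1/3}$ is attained in every synchronous $(k+1)$-vertex-connected network.

For uniform inputs on $r\ge3$ values, the largest coalition that any network can withstand therefore has size $2n/r-\Theta((n/r)^{1/3})$ as $n/r\to\infty$, uniformly in $r$.

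## I. INTRODUCTION

In distributed consensus, $n$ processors must all decide one value, and that value must be the input of one of them. A rational processor cares which value wins, and may join others in cheating. This paper determines how large a coalition a consensus algorithm can withstand.

The agents are $V=\{1,\dots,n\}$, with $n\ge2$. Their inputs are drawn independently from a known distribution $\mu$ with full support on a set $\Sigma$ of $r\ge2$ values. Throughout,
$$q=\min_{a\in\Sigma}\mu(a),\qquad \lambda=qn.$$
Algorithms may be randomized. When all agents comply, termination, agreement and validity must hold with probability 1. We use the model of Afek *et al.* [1], as applied by Jacob-Fanani and Harel [2].

**Definition 1** (Utility Function). *The outcome of a run is the value decided by all agents, or $\bot$ if there is no such value. The utility of an agent $p$ is a function $u_p:\Sigma\cup\{\bot\}\to\mathbb R$.*

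**Definition 2** (Solution Preference). *A utility $u_p$ has solution preference if $u_p(\bot)\le u_p(a)$ for all $a\in\Sigma$.*

**Definition 3** ($k$-Strong-Equilibrium). *Let $0\le k\le n-1$. A consensus algorithm $A$ is a $k$-strong-equilibrium if, for all utilities with solution preference, every coalition $C$ with $|C|\le k$, every input $x_C$ of $C$, every joint deviation of $C$ and every $p\in C$,*
$$\mathbb E[u_p\mid x_C,\ C\text{ deviates}]\le \mathbb E[u_p\mid x_C,\ C\text{ runs }A].$$
*We write $k^*$ for the largest $k$ attainable in some network on $n$ nodes.*

For fair bits, Jacob-Fanani and Harel [2] proved that $k=n-1$ is impossible in every topology when $n$ is even. They also showed that the ring algorithm of [1] attains $n-2$ in that case. The strongest later result we know of is due to Afek, Harel, Jacob-Fanani and Sulamy [3], who excluded $k=n-1$ for biased bits and for $r\ge3$. They asked whether multi-valued consensus is possible for coalitions of size $n-2$ or less, and whether biased bits allow sizes such as $n-2$ or $n/2$. They conjectured that the obstruction for $r\ge3$ persists down to a single cheater.

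We show that $k^*\le2\lceil\lambda\rceil-2$ for all $n$ and $\mu$, and that $n-2$ is unattainable whenever $r,n\ge3$ (II). We then lower the bound by a cube-root term when $q$ is bounded away from $1/2$ (III), and match it in synchronous $(k+1)$-vertex-connected networks (IV). Together these give the following.

**Main Theorem.** *For every $\varepsilon>0$ there are $c,\Lambda>0$, depending only on $\varepsilon$, such that whenever $q\le\frac12-\varepsilon$ and $\lambda\ge\Lambda$,*
$$2\lambda-8\lambda^{1/3}\ \le\ k^*\ \le\ 2\lambda-c\lambda^{1/3}.$$
*The lower bound holds in the synchronous complete network. For $r\ge3$ we have $q\le\frac13$, so the constants are absolute.*

For example, take bits with a fixed bias and let $n$ be large. Then coalitions of size $n-2$ cannot be withstood, and coalitions of size $\lfloor n/2\rfloor$ can be withstood exactly when $q>1/4$. We also show that, for uniform inputs, a single cheater can be withstood exactly when $n>r$ (V). So the conjectured obstruction disappears as soon as $n>r$.

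In [3], a unanimous decision that is nobody's true input also counts as $\bot$. We call this the *strict convention*. Our algorithms remain equilibria under it, and our impossibility results hold under it for every $k\ge2$.

The proofs draw on several earlier ideas, although they are given in full. The impossibility argument leads to a question about $k$-wise independent bits. The first-order inequality for that question is due to Benjamini, Gurel-Gurevich and Peled [4, Theorem 27]. Our test polynomial is a binomial version of Selberg's lower-bound sieve [5]. The idea that integrality is worth a further cube root is Brady's [6], who proved this for the Poisson analogue in sieve theory. Duality with low-degree polynomials is a standard tool here [4], and producing a common coin by adding private ones comes from [1, 7].

The moment problems in [4–6] concern a single event. A consensus algorithm has to satisfy such a condition for all $r$ values at once, with decision probabilities that sum to 1 on every input vector. Section IV shows that this joint requirement costs only $O(\lambda^{1/3})$, however large $r$ is.

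## II. IMPOSSIBILITY OF $k$-STRONG-EQUILIBRIUM WHEN $k>2\lceil qn\rceil-2$

For $x\in\Sigma^n$, let $N_a(x)$ be the number of coordinates equal to $a$. For $T\subseteq\Sigma$, let $N_T=\sum_{a\in T}N_a$. Expectations of functions of $x$ are taken under $\mu^n$.

**Definition 4** (Immune Rule). *A rule $f$ assigns to each $x\in\Sigma^n$ a probability vector $(f_a(x))_{a\in\Sigma}$, with $f_a(x)=0$ whenever $N_a(x)=0$. It is $k$-immune if $\mathbb E[f_a\mid x_C]=\mathbb E f_a$ for all $a$ and all $C$ with $|C|\le k$.*

This is a randomized form of Siegenthaler's correlation immunity [8]. Every consensus algorithm has a rule: $f_a(x)$ is the probability of deciding $a$ when all agents comply on input $x$. In an asynchronous network, we fix any scheduler that does not see the true inputs.

**Theorem 1** (Impossibility for Every $n$). *In every topology, a $k$-strong-equilibrium satisfies $k\le2\lceil qn\rceil-2$. If $k$ is even, it also satisfies $k\le2q(n-1)$.*

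For uniform inputs the first bound is $2\lfloor(n-1)/r\rfloor$. For $k=n-1$ the two bounds force $n$ to be odd and $q=1/2$, which recovers the impossibility results of [2, 3].

The first lemma extends [3, Lemma 3.5], which treats $k=n-1$.

**Lemma 1.1.** *The rule of a $k$-strong-equilibrium is $k$-immune. For $k\ge2$ this also holds under the strict convention.*

*Proof.* Fix $C$ with $|C|=k$, and let $\pi_a(y)=\mathbb E[f_a\mid x_C=y]$. Suppose that $C$ holds $y$ but runs the algorithm as if it held $y'$, like the input cheaters of [2]. The decision then has distribution $\pi(y')$. Give every member utility 1 for $a$ and 0 for every other outcome. Equilibrium implies $\pi_a(y')\le\pi_a(y)$. This holds for every $a$, and both vectors sum to 1, so $\pi(y')=\pi(y)$. Smaller coalitions follow by averaging.

Under the strict convention the argument still applies when every value in $y'$ occurs in $y$, because the decision is then a true input. Thus $\pi(y)=\pi(a,\dots,a)$ for each $a$ occurring in $y$. For $k\ge2$ we also get $\pi(a,\dots,a)=\pi(a,b,\dots,b)=\pi(b,\dots,b)$, so $\pi$ is constant. ∎

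**Lemma 1.2.** *Run a $k$-immune rule on a random input, and let $N$ be $N_a$ conditioned on the decision being $a$. Then $N\ge1$, $\mathbb P(N=n)>0$, and $N$ has the same first $k$ moments as $\mathrm{Bin}(n,\mu(a))$.*

*Proof.* The input $(a,\dots,a)$ has positive probability and forces the decision $a$, and an absent value is never decided. This gives the first two claims. By immunity and Bayes' rule, any $k$ inputs still have law $\mu^k$ after the conditioning. Finally, a polynomial of degree at most $k$ in $N_a$ is a sum of functions of at most $k$ inputs each. ∎

Let $B\sim\mathrm{Bin}(n,q)$, $\kappa=q/(1-q)$ and $W_j=\binom nj\kappa^j$. Thus $\mathbb P(B=j)=(1-q)^nW_j$. For an integer $1\le d\le n-1$, define
$$R(x)=(1-q)^n\,[z^{d-1}]\,(1-z)^{x-2}(1+\kappa z)^{n-x},$$
where $[z^i]$ extracts a coefficient. This is a shifted Krawtchouk polynomial, of degree at most $d-1$ in $x$.

**Lemma 1.3.** *We have $R(0)=\mathbb E(d-B)^+>0$, $R(n)\ne0$, and*
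$$(1)\qquad \sum_{j=0}^nW_j(j-1)R(j)^2=(\lambda-d)R(0).$$

*Proof.* The definition gives $R(0)=(1-q)^n\sum_{j<d}(d-j)W_j$ and $R(n)=\pm(1-q)^n\binom{n-2}{d-1}$. By the binomial theorem,
$$(2)\qquad \sum_jW_jR(j)t^j=[z^{d-1}]\,(1-z)^{-2}\big(1+q(t-1)(1-z)\big)^n.$$
Comparing coefficients of $(t-1)^l$ gives
$$\sum_jW_jR(j)\binom jl=\binom nl q^l\,[z^{d-1}](1-z)^{l-2}.$$
The right side is $d$ for $l=0$, $\lambda$ for $l=1$, and $0$ for $2\le l\le d$. Hence every polynomial $Q$ of degree at most $d$ satisfies
$$\sum_jW_jR(j)Q(j)=d\,Q(0)+\lambda\big(Q(1)-Q(0)\big).$$
Take $Q(x)=(x-1)R(x)$. ∎

**Proof of Theorem 1.** We may assume $k\ge1$. Take $N$ from Lemma 1.2 for a value of probability $q$, and put $d=\lceil k/2\rceil$. The polynomial $(x-1)R(x)^2$ has degree at most $k$. It is nonnegative on $\{1,\dots,n\}$ and positive at $n$. Therefore
$$0<\mathbb E[(N-1)R(N)^2]=\mathbb E[(B-1)R(B)^2].$$
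By (1), $d<\lambda$. So $k\le2d\le2\lceil\lambda\rceil-2$.

Now suppose $k=2d$, so that $d\le n-2$. Define $\tilde R$ and $\tilde B$ with $n-1$ in place of $n$. Matching moments again,
$$0\le\mathbb E[(n-N)(N-1)\tilde R(N)^2]=n(1-q)\,\mathbb E[(\tilde B-1)\tilde R(\tilde B)^2].$$
By (1), $d\le q(n-1)$. ∎

**Corollary 1.4.** *If $r\ge3$ and $n\ge3$, there is no $(n-2)$-strong-equilibrium in any topology.*

*Proof.* Since $q\le1/3$, Theorem 1 requires $n\le2\lceil n/3\rceil$, so $n=4$. Its second bound then forces $\mu$ to be uniform on three values. For every value, Lemma 1.2 now gives $\mathbb E[(N-1)(4-N)]=0$. Thus the decided value always occurs once or four times. This is impossible on the input $(a,a,b,b)$. ∎

## III. A STRONGER IMPOSSIBILITY WHEN $q$ IS BOUNDED AWAY FROM $1/2$

We now use the fact that $N$ is an integer.

**Theorem 2** (A Cube-Root Loss). *For every $\varepsilon>0$ there are $c,\lambda_1>0$ such that, if $q\le\frac12-\varepsilon$ and $\lambda\ge\lambda_1$, every $k$-strong-equilibrium in every topology has $k\le2\lambda-c\lambda^{1/3}$.*

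Assume $k\ge1$, keep $N$, $d=\lceil k/2\rceil$ and $R$ as above, and put $s=\lambda-d>0$. In this section $\lambda$ is sufficiently large, and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $\varepsilon$.

**Lemma 2.1.** *There is $\eta=\eta(\varepsilon)\in(0,1)$ with the following property. Let $J=\lfloor\eta\lambda^{1/3}\rfloor$ and suppose $s\le J$. Then for every integer $i\in[J/2,J]$ and $j=i+2$, the sign of $R(j)$ is $(-1)^{\lfloor i/2\rfloor}$, and*
$$W_j(j-1)R(j)^2\gtrsim\lambda J^{-3/2}.$$

*Proof.* Put $m=n-2$. By definition, $R(2)=(1-q)^2\,\mathbb P(\mathrm{Bin}(m,q)=d-1)$. This binomial has variance $\asymp\lambda$, and its mean is within $J+1$ of $d-1$. Stirling's formula gives $R(2)\gtrsim\lambda^{-1/2}$.

Differentiating (2) twice in $t$ shows that the numbers $G_i=\binom mi\kappa^iR(i+2)/R(2)$ are the coefficients of
$$G(t)=(1-t)^{d-1}(1+\kappa t)^{n-1-d}.$$
This polynomial satisfies $(1-t)(1+\kappa t)G'=(\gamma-\kappa mt)G$, where
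$$\gamma=(1+\kappa)(s+1-2q)\in(0,2J+2].$$
Put $\beta=1-\kappa\in[2\varepsilon,1]$, $v_i=G_i\big/\sqrt{\binom mi\kappa^i}$ and $b_i=\sqrt{\kappa i(m-i+1)}$. Comparing coefficients gives
$$b_{i+1}v_{i+1}=(\gamma+\beta i)v_i-b_iv_{i-1},\qquad v_{-1}=0,\quad v_0=1.$$

Define $L_0=L_1=1$ and $L_{i+1}=L_{i-1}b_i/b_{i+1}$. For $1\le i\le J+1\le m/2$ we have $b_i\asymp\sqrt{\lambda i}$, and
$$L_i^2=\prod_{\substack{1\le l<i\\ i-l\text{ odd}}}\frac l{l+1}\cdot\frac{m-l+1}{m-l}\asymp(i+1)^{-1/2}.$$
Indeed, the first factors form a Wallis product, and the product of the second factors lies in $[1,2]$.

Write $v_i=(-1)^{\lfloor i/2\rfloor}L_iy_i$. With $y_{-1}=0$ and $y_0=1$, the recurrence becomes
$$y_{i+1}=y_{i-1}+(-1)^i\theta_iy_i,\qquad \theta_i=\frac{(\gamma+\beta i)L_i}{b_{i+1}L_{i+1}}>0.$$
For $0\le i\le J$, and with constants independent of $\eta$,
$$\sqrt{i/\lambda}\ \lesssim\ \theta_i\ \lesssim\ J\big/\sqrt{\lambda(i+1)}.$$
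Hence $\sum_{i\le J}\theta_i\lesssim\eta^{3/2}$. Fix $\eta$ so that this sum is at most $1/2$.

The recurrence says that $y_i=\sum_{l<i,\ l\text{ even}}\theta_ly_l$ for odd $i$, and $y_i=1-\sum_{l<i,\ l\text{ odd}}\theta_ly_l$ for even $i$. By induction on $i\le J$, we get $y_i\in[0,\frac12]$ for odd $i$ and $y_i\in[\frac34,1]$ for even $i$. For odd $i\in[J/2,J]$ it follows that
$$y_i\ge\tfrac34\sum_{l<i,\ l\text{ even}}\theta_l\gtrsim J^{3/2}/\sqrt\lambda\gtrsim1.$$
Thus, for every $i\in[J/2,J]$, $v_i$ has the stated sign and $v_i^2\gtrsim J^{-1/2}$. Finally,
$$W_j(j-1)R(j)^2=n(n-1)\kappa^2R(2)^2\,v_i^2/j\gtrsim\lambda J^{-3/2}.$$
∎

**Proof of Theorem 2.** Since $2\lambda-k\ge2s$, it suffices to show $s\gtrsim\lambda^{1/3}$. This is clear if $s>J$, so assume $s\le J$.

Let $I$ be the set of odd integers in $[J/2,J-1]$. For each $i\in I$, Lemma 2.1 gives a root $\xi_i\in(i+2,i+3)$ of $R$. Let $j_i$ be an integer nearest to $\xi_i$, and define the polynomial
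$$R_i(x)=\frac{j_i-\xi_i}{x-\xi_i}\,R(x).$$
The distances from an integer $x$ to the intervals $[i+2,i+3]$, $i\in I$, are distinct nonnegative integers. So at every integer $x$,
$$\sum_{i\in I}R_i(x)^2\le\Big(1+\frac14\sum_{l\ge1}l^{-2}\Big)R(x)^2\le2R(x)^2.$$
The polynomial $(x-1)\big(2R(x)^2-\sum_iR_i(x)^2\big)$ is therefore nonnegative on the positive integers, and its degree is at most $k$. Its expectation at $N$, and hence at $B$, is nonnegative. By (1),
$$2sR(0)\ \ge\ \sum_{i\in I}\sum_{j=0}^nW_j(j-1)R_i(j)^2\ \ge\ \sum_{i\in I}\Big(W_{j_i}(j_i-1)R(j_i)^2-\frac{R(0)^2}{J^2}\Big).$$
In the last step we kept the term $j=j_i$ and the only negative term, $j=0$.

Since $d<\lambda$, we have $R(0)\le\mathbb E|B-\lambda|\le\sqrt\lambda$. By Lemma 2.1, each of the $\asymp J$ summands is $\gtrsim\lambda J^{-3/2}$. Hence $s\gtrsim\sqrt{\lambda/J}\asymp\lambda^{1/3}$. ∎

## IV. A MATCHING $k$-STRONG-EQUILIBRIUM

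In a synchronous network, a message sent in a round cannot depend on messages received in that round. Each agent knows $V$ and the identities of its neighbors.

**Theorem 3** (A Matching Algorithm). *There is an absolute constant $\lambda_0$ such that the following holds for all $r\ge2$ and all $\mu$. If $\lambda\ge\lambda_0$ and $k\le2\lambda-7\lambda^{1/3}$, then every synchronous $(k+1)$-vertex-connected network has a $k$-strong-equilibrium. It runs for $n$ rounds, and its decision is uniformly distributed on $\Sigma$.*

We first reduce the theorem to the existence of an immune rule $f$.

**Algorithm 1:**

```
    consensus(input, id):
1       z := uniform in [0,1)
2       send <input, z> to every neighbor              // round 1
3       claims := { <id, input, z> }
4       for each neighbor v:
5           <a, w> := pair received from v (a fixed default if missing or malformed)
6           add <v, a, w> to claims
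7       for rounds 2,...,n:
8           send claims to every neighbor
9           add every well-formed triple received to claims
10      if some v in V does not have exactly one triple <v, y_v, z_v> in claims:
11          return ⊥
12      Z := (z_1 + ... + z_n) mod 1
13      cut [0,1) into intervals of lengths f_a(y), in a fixed order of the values a
14      return the value whose interval contains Z
```

**Lemma 3.1.** *If $f$ is a $k$-immune rule and the network is synchronous and $(k+1)$-vertex-connected, then Algorithm 1 is a $k$-strong-equilibrium.*

*Proof.* If all agents comply, they all learn the true input $x$ and decide the same sample from $f(x)$. Given the inputs of any $k$ or fewer agents, the decision is $a$ with probability $\mathbb Ef_a$.

Now let $C$ deviate, where $|C|\le k$, and condition on its inputs. Every $v\in C$ has a neighbor outside $C$. Fix one, and let $(y_v,z_v)$ be the pair that this neighbor records for $v$ in round 1. For $v\notin C$, let $(y_v,z_v)$ be its true pair. The pairs of $C$ are chosen in round 1, so they are independent of the honest pairs. Hence $Z=\sum_vz_v\bmod1$ is uniform and independent of $y$. By immunity, lines 13–14 applied to $(y,Z)$ give $a$ with probability $\mathbb Ef_a$.

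The honest agents induce a connected graph, so each of them obtains all $n$ of these triples. Each therefore returns either $\bot$ or the value just described. The outcome is thus $a$ with probability at most $\mathbb Ef_a$, and all remaining probability goes to $\bot$. By solution preference, no member of $C$ gains. The strict convention only moves more probability to $\bot$. ∎

For the rest of this section, assume the hypotheses of Theorem 3 and put
$$\delta=\lambda^{-2/3},\qquad\rho=1-\delta.$$
Let $\mathcal P$ be the span of the real functions on $\Sigma^n$ that depend on at most $k$ coordinates. We will bound the mass that a function in $\mathcal P$ can place on inputs where one value is absent, or where several values are rare. Duality will then produce the rule.

For $m\ge k$ and $0<\alpha<1$, put $\kappa_\alpha=\alpha/(1-\alpha)$. Let $\mathcal F(m,\alpha)$ be the space of real polynomials
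$$F(t)=\sum_jF_jt^j=(1+\kappa_\alpha t)^{m-k}Q(t),\qquad\deg Q\le k.$$

**Lemma 3.2.** *Let $T\subset\Sigma$ have $\alpha=\mu(T)\in(0,1)$, and let $0\le l\le n-k$. Suppose that numbers $w_j\ge0$ satisfy $|F_0|\le\sum_{j\ge0}w_j|F_j|$ for all $F\in\mathcal F(n-l,\alpha)$. Then every $P\in\mathcal P$ satisfies*
$$\mathbb E\big[|P|\,\mathbf 1_{N_T=l}\big]\le\mathbb E\Big[\tbinom{N_T}{l}\,w_{N_T-l}\,|P|\,\mathbf 1_{N_T\ge l}\Big].$$

*Proof.* Fix $x$ with $N_T(x)=l$. Replace each of its $n-l$ entries outside $T$, independently with probability $\alpha$, by a fresh sample from $\mu(\cdot\mid T)$. Call the result $x'$, and put
$$F(t)=\mathbb E\big[P(x')\,t^{N_T(x')-l}\big].$$
This polynomial has degree at most $n-l$. A function of at most $k$ coordinates ignores at least $n-l-k$ of the replaceable entries, and each ignored entry contributes a factor $1-\alpha+\alpha t$. So $F\in\mathcal F(n-l,\alpha)$. Since $F_0=(1-\alpha)^{n-l}P(x)$, the hypothesis gives
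$$(1-\alpha)^{n-l}|P(x)|\le\mathbb E\big[w_{N_T(x')-l}\,|P(x')|\big].$$
Fix a set $I$ of $l$ coordinates. Average this inequality over $x\sim\mu^n$ conditioned on $\{i:x_i\in T\}=I$. Then $x'$ has law $\mu^n$ conditioned on $\{i:x'_i\in T\}\supseteq I$. Multiply by $\alpha^l$ and sum over $I$. ∎

**Lemma 3.3.** *For every $a\in\Sigma$ and $P\in\mathcal P$,*
$$\mathbb E\big[|P|\,\mathbf 1_{N_a=0}\big]\le\mathbb E\big[\rho^{N_a}|P|\,\mathbf 1_{N_a\ge1}\big].$$

*Proof.* Let $\alpha=\mu(a)\ge q$. By Lemma 3.2 with $l=0$, it suffices to prove $|F_0|\le\sum_{j\ge1}\rho^j|F_j|$ for $F\in\mathcal F(n,\alpha)$. Suppose this fails, and choose the sign of $F$ so that $F_0>0$. Then $\operatorname{Re}F>0$ on the disc $|t|\le\rho$.

Put $b=\rho q/(1-q)<1$, $h=n-k$, and
$$H(z)=F(bz/\kappa_\alpha)=(1+bz)^hQ_1(z),\qquad\deg Q_1\le k.$$
Since $b/\kappa_\alpha\le\rho$, we have $\operatorname{Re}H>0$ on $|z|\le1$. In particular, every zero $\zeta$ of $Q_1$ has $|\zeta|>1$, so $\operatorname{Re}\frac z{z-\zeta}\le\frac12$ on $|z|=1$. At $z=-e^{i\varphi}$, using $\cos u\ge1-u^2/2$, we get
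$$\frac{d}{d\varphi}\arg H=\operatorname{Re}\frac{zH'(z)}{H(z)}\le\frac k2-h\sum_{l\ge1}b^l\cos l\varphi\le\frac k2-\frac{hb}{1-b}+\frac{hb\,\varphi^2}{(1-b)^3}.$$
Integrate over $|\varphi|\le(1-b)\lambda^{-1/3}$. The change in $\arg H$ along this arc is at most
$$-\lambda^{-1/3}\big(2nb-k(1+b)\big)+\frac{2hb}{3\lambda}.$$
We have $hb\le2\lambda$. Also $b/(1+b)\ge\rho q$, so
$$2nb-k(1+b)\ge(1+b)(2\rho\lambda-k)\ge5\lambda^{1/3}.$$
The change is therefore at most $-5+\frac43<-\pi$. This is impossible, because $H$ stays in the right half-plane. ∎

**Lemma 3.4.** *Let $T\subseteq\Sigma$ have $|T|\ge2$, and let $\alpha=\mu(T)$. Then every $P\in\mathcal P$ satisfies*
$$\mathbb E\big[|P|\,\mathbf 1_{N_T\le\alpha n/1000}\big]\le2e^{-\alpha n/400}\,\mathbb E|P|.$$

*Proof.* If $T=\Sigma$, the event is empty. Otherwise $r\ge3$, and $k\le2\lambda\le\min(\alpha n,2n/3)$. Fix $l\le\alpha n/1000$, and put $h=n-l-k\ge0.99(n-k)$.

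Take $F\in\mathcal F(n-l,\alpha)$ with $F_0\ne0$. Put $b=\min(0.9\kappa_\alpha,1)$ and $H(z)=F(bz/\kappa_\alpha)=(1+bz)^hQ_1(z)$. Then
$$K:=\max_{|z|=1}|H(z)|\le\sum_j0.9^j|F_j|.$$
Replace each factor $z-\zeta$ of $Q_1$ with $|\zeta|<1$ by $1-\bar\zeta z$. This turns $H$ into a polynomial $\tilde H$ with no zeros in the open unit disc. It has the same modulus as $H$ on the unit circle, and $|\tilde H(0)|\ge|F_0|$. Estimating factor by factor,
$$\frac{|\tilde H(-0.9)|}{|\tilde H(0)|}\le1.9^k(1-0.9b)^h\le e^{-\alpha n/10}.$$
To check the last inequality, note that $\ln1.9<0.65$. If $b=0.9\kappa_\alpha$, then $h\ge0.99(1-\alpha)n$ gives $0.9bh\ge0.8\alpha n$, while $k\le\alpha n$. If $b=1$, then $h\ge0.33n$ and $k\le2n/3$ bound the product by $e^{-0.3n}$.

The function $D=\ln(K/|\tilde H|)$ is nonnegative and harmonic in the open disc. By Harnack's inequality,
$$D(0)+\alpha n/10\le D(-0.9)\le19D(0).$$
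So $D(0)\ge\alpha n/180$, and therefore $|F_0|\le e^{-\alpha n/180}\sum_j0.9^j|F_j|$. This also holds trivially when $F_0=0$.

Since $\binom{l+j}l0.9^j\le10^l$, Lemma 3.2 gives
$$\mathbb E\big[|P|\,\mathbf 1_{N_T=l}\big]\le10^le^{-\alpha n/180}\,\mathbb E|P|.$$
Sum over $l\le\alpha n/1000$, and use $\frac1{180}-\frac{\ln10}{1000}>\frac1{400}$. ∎

**Lemma 3.5.** *There is a $k$-immune rule with $\mathbb Ef_a=1/r$ for all $a$.*

*Proof.* We need a rule in the affine space
$$\{f:\ \mathbb E[f_aP]=\mathbb E[P]/r\ \text{ for all }a\in\Sigma,\ P\in\mathcal P\}.$$
Suppose there is none. The rules form a compact convex set, so a linear functional separates them strictly from this space. The functional is constant on the space, and hence has the form $f\mapsto\sum_a\mathbb E[f_aP_a]$ with all $P_a\in\mathcal P$. Its maximum over the rules is $\mathbb EM$, where
$$M(x)=\max\{P_a(x):N_a(x)\ge1\}.$$
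With the appropriate sign, separation gives $\mathbb EM<\frac1r\sum_a\mathbb EP_a$. Subtract $\frac1r\sum_aP_a$ from each $P_a$, and rescale. Writing $S=\sum_a|P_a|$, we may assume
$$(3)\qquad\sum_aP_a=0,\qquad\mathbb ES=1,\qquad\mathbb EM<0.$$

Call $a$ *rare* in $x$ if $N_a(x)\le\lambda/1000$. Let $X(x)$ be the sum of $|P_a(x)|$ over the absent values, and let $Y(x)$ be the same sum over the rare values that are present. Summing Lemma 3.3 over $a$ gives $\mathbb EX\le\rho\,\mathbb EY+\rho^{\lambda/1000}$. Since $\rho^{\lambda/1000}\le e^{-\lambda^{1/3}/1000}$,
$$(4)\qquad\mathbb EY-\mathbb EX\ge\delta\,\mathbb EX-o(\delta).$$
Here and below, $o(\cdot)$ refers to $\lambda\to\infty$ and is uniform in all other parameters.

Let $t=2+\lfloor\delta r/100\rfloor$. Call $x$ *bad* if it has at least $t$ rare values, and *good* otherwise. A set $T$ of $t$ rare values satisfies $N_T\le\mu(T)n/1000$ and $\mu(T)n\ge t\lambda$. Since $r/t\le100/\delta$, we have $\binom rt\le(100e/\delta)^t$ and $r\le(100/\delta)^t$. Lemma 3.4 and a union bound give
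$$(5)\qquad r\,\mathbb E[S\,\mathbf 1_{\rm bad}]\le2r\binom rte^{-t\lambda/400}\le2\big(10^4e\,\delta^{-2}e^{-\lambda/400}\big)^t=o(\delta).$$

We claim that every good $x$ satisfies
$$(6)\qquad rM\ge S/2-3X,$$
$$(7)\qquad(r-1)M\ge Y-X-\delta S/25.$$
Let $U$ be the set of rare values in $x$, and let $g=|U|$. Then $g\le1+\delta r/100$. Also $g\le r/2$: this is clear if $g\le1$, and $g\ge2$ forces $r\ge100$.

For (6), write $M^+$ and $M^-$ for the positive and negative parts of $M$. We have $S/2=\sum_aP_a^+\le X+rM^+$. At least $r/2$ values are present, and their $P_a$ sum to at least $-X$. Hence $rM^-\le2X$, and (6) follows.

For (7), if $g=0$ then $M\ge0$ and $X=Y=0$. So let $g\ge1$. Put $\sigma_a=-1$ for absent $a$. For the other $a\in U$, choose $\sigma_a=\pm1$ with $\sigma_aP_a=|P_a|$. Let $\sigma=\sum_{a\in U}\sigma_a$. Give weight $1+\sigma_a$ to each $a\in U$, and weight $1-\sigma/(r-g)$ to each $a\notin U$. These weights are nonnegative, vanish on the absent values, and sum to $r$. Using $\sum_aP_a=0$, we obtain
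$$rM\ge\sum_{a\in U}\Big(\sigma_a+\frac\sigma{r-g}\Big)P_a.$$
The coefficient of $P_a$ differs from $\sigma_a\,r/(r-1)$ by at most
$$\frac{|\sigma-\sigma_a|}{r-g}+\Big(\frac1{r-g}-\frac1{r-1}\Big)\le\frac{2(g-1)}{r-g}\le\frac\delta{25}.$$
Since $\sum_{a\in U}\sigma_aP_a\ge Y-X$, this proves (7).

For bad $x$ we have $M\ge-S$, so (6) and (7) hold after subtracting $2rS$ from their right sides. By (5), this changes the expectations by only $o(\delta)$.

**Case 1:** $\mathbb EX\le1/7$. By (6), $r\,\mathbb EM\ge\frac1{14}-o(\delta)$.

**Case 2:** $\mathbb EX>1/7$. By (4) and (7), $(r-1)\,\mathbb EM\ge\frac\delta7-\frac\delta{25}-o(\delta)$.

In both cases $\mathbb EM>0$ once $\lambda$ exceeds an absolute constant. This contradicts (3). ∎

**Proof of Theorem 3.** Run Algorithm 1 with the rule of Lemma 3.5, and apply Lemma 3.1. ∎

If $\mu$ is rational, the constraints on $f$ form a rational linear program, so $f$ can be chosen rational. The coins in line 1 can then be drawn from a finite cyclic subgroup of $\mathbb R/\mathbb Z$, and all messages are finite.

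**Proof of the Main Theorem.** The upper bound is Theorem 2. For the lower bound, take $k=\lfloor2\lambda-7\lambda^{1/3}\rfloor$. Then $k\le n-2$, so the complete network is $(k+1)$-vertex-connected and Theorem 3 applies. ∎

## V. A $1$-STRONG-EQUILIBRIUM FOR UNIFORM INPUTS WHEN $n>r$

Theorem 3 needs $\lambda$ to be large. For a single cheater and uniform inputs, Theorem 1 is tight for every $n$ and $r$.

**Theorem 4** (A Single Cheater). *Let $\mu$ be uniform on $r\ge2$ values. If $n\le r$, no topology has a $1$-strong-equilibrium, with outcomes as in Definition 1. If $n>r$, every synchronous 2-vertex-connected network has one, also under the strict convention.*

**Lemma 4.1.** *Let $m=r+1$, and let $\nu(x)$ be the least positive multiplicity of a value in $x\in\Sigma^m$. For uniform $x$, we have $\mathbb E\nu\le m/r$.*

*Proof.* Give each $x$ the charge $r\nu(x)-m$. We must show that the total charge is at most 0. Vectors with $\nu=1$ have charge $-1$.

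Suppose that $\nu(x)\ge2$ and that $x$ has $l$ distinct values. Then $\nu(x)\le m/l$, so its charge is at most $m(r-l)/l$. Let $x$ send charge $1/l$ to each of the $m(r-l)$ vectors obtained by overwriting one entry with an absent value. The charge left on $x$ is at most 0.

A recipient $y$ has $\nu(y)=1$ and has $l+1$ distinct values, so all its senders have the same $l$. Either one or two values occur exactly once in $y$. In the first case, a sender is recovered by changing that entry to one of the other $l$ values. In the second case, a sender is recovered by copying one of the two entries over the other, and $l\ge2$ because $m\ge3$. So $y$ has at most $l$ senders, and its final charge is at most 0. ∎

**Proof of Theorem 4.** If $n\le r$, Theorem 1 gives $k\le0$.

If $n>r$, we construct a rule that reads only the first $m=r+1$ inputs. Choosing uniformly among the least frequent values present gives a decision whose expected multiplicity is at most $m/r$, by Lemma 4.1. Choosing uniformly among the most frequent values gives multiplicity at least $2>m/r$. Some mixture of these two rules therefore gives expected multiplicity exactly $m/r$.

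By symmetry of the $m$ coordinates, the decision of this mixture equals $x_i$ with probability $1/r$, for each $i\le m$. By symmetry of the values, the decision is uniform conditioned on $x_i$. The remaining inputs are ignored, so the rule is 1-immune. Apply Lemma 3.1. ∎

## VI. CONCLUSION

With i.i.d. inputs, the size of the coalitions that consensus can withstand is governed by $\lambda$, the expected number of agents holding the least likely value. For large $\lambda$, and $q$ bounded away from $1/2$, the threshold is $2\lambda-\Theta(\lambda^{1/3})$. The parity obstruction of [2] is the case $q=1/2$ of the general bound $2\lceil\lambda\rceil-2$.

The impossibility results hold in every topology and concern exact equilibria. The matching algorithm needs synchrony and $(k+1)$-vertex-connectivity, so the threshold in a ring remains open beyond fair bits. The rule in Theorem 3 is obtained by duality, and the constant $\lambda_0$ is large and has not been optimized.
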